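# Sharp local bounds for the model-oriented distance between CPDAGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence balls for causal graphs are measured in the model-oriented distance $d$, the shortest path distance in the poset of completed partially directed acyclic graphs (CPDAGs). Searches for this distance rely on lower bounds built from *mismatches*, which are sets of temporary edits that no path can avoid. We ask how much of the distance mismatches can detect, and we answer up to absolute constants. All mismatches together improve on the three-vertex bound $h_3$ by a factor of at most three, and not at all when the skeletons agree. For graphs with $p$ vertices and in-degree at most $\kappa$, the largest distance compatible with $h_3$ has order $\min\{\kappa h_3,\sqrt{p\kappa h_3}\}$. The upper bound follows from a quantitative form of the Verma–Pearl theorem. Two CPDAGs that share a skeleton and differ in $\tau$ v-structures are at distance at most $\min\{2\tau,27\sqrt{p\tau}\}$, and this order is optimal for every $\tau$. The proof builds a path in polynomial time without searching the poset.

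## 1. Introduction

Observational data determine a causal directed acyclic graph (DAG) only up to Markov equivalence, so causal discovery usually aims at the CPDAG that represents the equivalence class. Whether two classes are equal is a local matter, decided by pairs and triples of vertices (Verma and Pearl, 1990). Quantifying uncertainty requires more, namely a measure of how far apart two unequal classes are.

Several measures are in use. The structural Hamming distance (SHD) compares edge marks (Tsamardinos et al., 2006), and separation distances compare selected independence statements (Wahl and Runge, 2025). Restadh (2023) studies distances along the edges of the characteristic imset polytope, where one step can change many adjacencies. Taeb et al. (2025) order CPDAGs by model inclusion and count the covering relations on a shortest path. This *model-oriented distance* is a global quantity, and they compute it by A$^*$ search with a lower bound derived from triples.

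Kang et al. (2026) use this distance to build confidence balls. To speed up the search, they introduce a general notion of mismatch and show that every collection of mismatches gives a lower bound. They exhibit four-vertex mismatches that improve on the triple bound, and they prove that the bound from *all* mismatches is a consistent heuristic. This raises a question that, to our knowledge, has not been studied. Do larger and larger mismatches eventually recover the distance, and if not, how much can they miss?

### 1.1. Our contributions

We first characterize the sets of vertex pairs whose editing suffices to connect two CPDAGs. It follows that mismatches of all sizes gain at most a factor of three over triples. The four-vertex example of Kang et al. already attains this factor.

We then identify what mismatches miss. They count each temporary edit once, but a shortest path may have to add and delete the same edge arbitrarily often.

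Our main result determines the worst-case size of this effect. We bound the distance above in terms of the number of triples on which the graphs disagree, and hence in terms of the mismatch bound. Examples match both bounds over the full range of the parameters. The upper bounds of Taeb et al. and Kang et al. come from common lower graphs, common upper graphs and projections, and they carry no guarantee of this kind.

Section 2 fixes notation and Section 3 states the results. Section 4 describes the path construction. The proofs are in the appendices.

## 2. Background

### 2.1. Graphical preliminaries

All graphs have a vertex set $V$ of size $p\ge3$. A *v-structure* is an induced subgraph $u\to w\leftarrow v$. An edge $x\to y$ is *covered* if $\mathrm{Pa}(y)=\mathrm{Pa}(x)\cup\{x\}$. Two CPDAGs are *neighbors* if one covers the other under model inclusion. A *path* is a sequence of successive neighbors, and the model-oriented distance is the least number of steps in a path. We use four known facts.

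*Fact 1.* Two DAGs are Markov equivalent exactly when their skeletons and v-structures agree (Verma and Pearl, 1990).

*Fact 2.* Reversing a covered edge gives an equivalent DAG, and equivalent DAGs have the same maximum in-degree (Chickering, 1995).

*Fact 3.* Two CPDAGs are neighbors exactly when they have DAG representatives that differ by the addition of one edge (Chickering, 2002; Taeb et al., 2025). We say that the step *acts on* the corresponding vertex pair.

*Fact 4.* Restrict CPDAGs to $W\subseteq V$ by taking induced subgraphs of representatives. The steps of a path that act on pairs inside $W$ form a path between the restricted endpoints. The other steps leave the restriction unchanged (Kang et al., 2026, Appendix D.2).

Throughout, $\mathcal G_s$ and $\mathcal G_t$ are CPDAGs at distance $d$. They have representatives $\mathcal D_s,\mathcal D_t$ with parent sets $\mathrm{Pa}_s,\mathrm{Pa}_t$. We write $\Delta$ for the symmetric difference of their skeletons and $\kappa$ for the largest in-degree in either DAG.

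### 2.2. Mismatches

A step is a *detour* if it deletes an edge of the skeleton of $\mathcal G_t$ or adds an edge outside that skeleton. Each pair admits exactly one kind of detour, so we identify detour operations with pairs.

**Definition 1 (Kang et al., 2026).** A *mismatch* is a set $M$ of pairs such that every path from $\mathcal G_s$ to $\mathcal G_t$ makes a detour on some pair of $M$. A triple of vertices is *forbidden* if it induces the same two-edge path in both skeletons and is a v-structure in exactly one graph.

The three pairs of a forbidden triple form a mismatch. Let $m_3$ be the least size of a set of pairs that meets all these mismatches. Let $m_{\rm all}$ be the least size of a set that meets every mismatch. The bounds of Taeb et al. (2025) and Kang et al. (2026, Section 5.3) are
$$h_3:=|\Delta|+2m_3\ \le\ h_{\rm all}:=|\Delta|+2m_{\rm all}\ \le\ d .$$
No collection of mismatches gives a bound larger than $h_{\rm all}$.

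### 2.3. Discordant triples

For a triple $T$, set $c(T)=1$ if one vertex of $T$ has the other two as parents, and $c(T)=0$ otherwise. Thus $c(T)=1$ exactly when $T$ is a triangle or a v-structure. These values are the three-element coordinates of the characteristic imset (Hemmecke et al., 2010).

**Definition 2.** A triple is *discordant* if its values $c_s(T)$ in $\mathcal D_s$ and $c_t(T)$ in $\mathcal D_t$ differ. We write $\tau$ for the number of discordant triples.

A triple containing no pair of $\Delta$ is discordant exactly when it is forbidden. When the skeletons agree, $\tau$ is the number of v-structures present in exactly one graph.

## 3. Comparing mismatch bounds with the distance

The results of this section are proved in Appendix A.

### 3.1. Larger mismatches add little

Call a set $F$ of pairs *sufficient* if it contains $\Delta$ and at least one pair from every forbidden triple.

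**Theorem 1 (Locality).** *There is a path from $\mathcal G_s$ to $\mathcal G_t$ that acts only on pairs of $F$ if and only if $F$ is sufficient.*

**Corollary 1.** *Every mismatch disjoint from $\Delta$ contains the three pairs of a forbidden triple. Moreover,*
$$h_{\rm all}\le h_3+2|\Delta|\le 3h_3 .$$
*In particular, $h_{\rm all}=h_3$ when the skeletons agree.*

The factor three cannot be lowered. Example 2 of Kang et al. (2026) has $|\Delta|=1$, no forbidden triple and $d=3$. Every path therefore makes a detour, so $h_3=1$ and $h_{\rm all}=3$.

### 3.2. Repeated detours

**Example 1.** Take vertices $u,x,y_1,\dots,y_{2n}$. Both DAGs contain $y_i\to y_j$ for all $i<j$, and $u\to y_i$ for all even $i$. In addition, $\mathcal D_s$ contains $x\to y_i$ for all $i$, and $\mathcal D_t$ contains $y_i\to x$ for all $i$.

The skeletons agree, and the discordant triples are $\{u,x,y_i\}$ for even $i$. All of them contain the pair $\{u,x\}$, so $h_{\rm all}=2$. One can move $x$ past $y_1,y_2,\dots$ by covered reversals. However, the edge $u\to x$ must be absent at each odd vertex and present at each even one. The next result shows that a cost of this order is unavoidable.

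**Proposition 1.** *The pair in Example 1 has $d\ge n/2$. Moreover, for every $n\ge1$ there are two CPDAGs on $O(n^2)$ vertices at distance $2n$ such that every shortest path consists of adding and deleting an edge on one fixed pair $n$ times.*

### 3.3. Upper bounds

The following theorem limits how much repetition can occur.

**Theorem 2 (Square-root bound).** *For every pair of CPDAGs,*
$$\max\Big\{|\Delta|,\ \frac{\tau}{p-2}\Big\}\ \le\ d\ \le\ |\Delta|+\min\big\{2\tau,\ 27\sqrt{p\tau}\big\}.$$
*A randomized polynomial-time algorithm outputs a path whose expected length satisfies the upper bound.*

**Theorem 3 (Converse to the mismatch bound).** *Every sufficient set $F$ satisfies $d\le68\min\{\kappa|F|,\sqrt{p\kappa|F|}\}$. In particular,*
$$h_3\ \le\ h_{\rm all}\ \le\ d\ \le\ 68\min\big\{\kappa h_3,\ \sqrt{p\kappa h_3}\big\}.$$

Both upper bounds have the optimal order.

**Theorem 4 (Sharpness).** *Let $p\ge4$ and $c_0=1/320$.*

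*(a) For every integer $1\le N\le p^3$, there are two CPDAGs on $p$ vertices with the same skeleton, with $\tau\le N$, and with $d\ge c_0\min\{N,\sqrt{pN}\}$.*

*(b) For all integers $4\le K\le p$ and $2\le H\le pK$, there are two CPDAGs on $p$ vertices with the same skeleton, with $\kappa\le K$ and $h_{\rm all}\le H$, and with $d\ge c_0\min\{KH,\sqrt{pKH}\}$.*

### 3.4. Interpreting the theorems

The worst-case ratio $d/h_{\rm all}$ has order
$$\min\Big\{\kappa,\ \sqrt{p\kappa/h_{\rm all}}\Big\}.$$
For bounded in-degree, triples therefore determine the distance up to a constant factor, even when the graphs have hubs. For dense graphs, every mismatch bound can fall short by a factor of order $p$. Such a large ratio occurs only when the bound itself is small. Up to a constant, $d$ never exceeds the geometric mean of $h_3$ and the trivial bound $2pκ$.

Theorem 2 also shows that distant graphs disagree on many triples. If the skeletons agree and $d\ge\varepsilon p^2$, then $\tau\ge\varepsilon^2p^3/729$. A sample of $O(\varepsilon^{-2})$ random triples is then likely to reveal a difference, whatever the value of $p$.

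The pairs on which two CPDAGs carry different edge marks form a sufficient set. Hence
$$d\le68\min\big\{\kappa\,\mathrm{SHD},\ \sqrt{p\kappa\,\mathrm{SHD}}\big\}.$$
This complements the examples of Taeb et al. and Kang et al., in which SHD is much larger than $d$.

**Remark 1.** Triangles must be counted in $\tau$ when the skeletons differ. Add $u\to x$ to $\mathcal D_s$ in Example 1. The two graphs then have identical v-structures and $|\Delta|=1$, yet $d\ge n/2-1$.

## 4. Constructing short paths

We sort one topological order into the other and try to make most transpositions covered reversals. The sorting scheme follows the transformational arguments of Chickering (1995, 2002). Equalizing two parent sets before reversing an edge goes back to arc reversal (Shachter, 1986). The main task is to let many reversals share the cost of one equalization. The lemmas of this section are proved in Appendix B.

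### 4.1. The sweep

Let $\alpha(v)$ and $\beta(v)$ be the positions of $v$ in topological orders of $\mathcal D_s$ and $\mathcal D_t$. An ordered pair $(x,y)$ is an *inversion* if $\alpha(x)<\alpha(y)$ and $\beta(y)<\beta(x)$. Let $R$ be the set of *reversed edges*, that is, pairs $(x,y)$ with $x\to y$ in $\mathcal D_s$ and $y\to x$ in $\mathcal D_t$. Every reversed edge is an inversion. For an inversion, define
$$Q(x,y)=\{z:\alpha(z)<\alpha(y),\ \beta(z)<\beta(x)\},$$
$$C(x,y)=\big(\mathrm{Pa}_s(y)\,\triangle\,\mathrm{Pa}_t(x)\big)\cap Q(x,y).$$

For $z\in Q(x,y)$, the $\alpha$-last vertex of $\{x,y,z\}$ is $y$ and the $\beta$-last is $x$. If $(x,y)\in R$, this triple is therefore discordant exactly when $z\in C(x,y)$. The triple determines $(x,y)$, so
$$\sum_{(x,y)\in R}|C(x,y)|\le\tau. \tag{1}$$

We maintain a linear order of $V$ and a *list* $L_v\subseteq V\setminus\{v\}$ for each vertex. They represent the DAG in which $z\to v$ whenever $z$ precedes $v$ and $z\in L_v$.

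The *sweep* starts from the order $\alpha$ and the lists $L_v=\mathrm{Pa}_s(v)$. The vertices take turns in decreasing order of $\beta$. In its turn, $x$ does two things.

1. It resets $L_x$ to $\mathrm{Pa}_t(x)$.
2. It swaps places with each $y$ for which $(x,y)$ is an inversion, in increasing order of $\alpha(y)$.

### 4.2. Patches

A *patch* at $v$ consists of a set $Z\subseteq V\setminus\{v\}$ and an interval of consecutive swaps involving $v$. These swaps must lie all before or all during the turn of $v$. The patch replaces $L_v$ by $L_v\triangle Z$ just before the first swap and restores it just after the last. Its *size* is $|Z|$. Patches at the same vertex must have disjoint intervals.

A reversed edge $(x,y)$ is *aligned* if, at the time of its swap,
$$x\in L_y,\qquad y\in L_x,\qquad L_x\cap Q(x,y)=L_y\cap Q(x,y).$$

**Lemma 1.** *A sweep with patches of total size $S$ and with $U$ unaligned reversed edges yields a path from $\mathcal G_s$ to $\mathcal G_t$ of length at most $|\Delta|+2U+2S$. Each step acts on a pair of $\Delta$, on an unaligned reversed edge, or on a pair $\{v,z\}$ with $z$ in the set of a patch at $v$.*

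### 4.3. Sharing patches

Fix a set $W\subseteq V$ of landmarks. For $(x,y)\in R$, define the following vertices when they exist.

- $\mathrm{right}_W(x,y)$ is the $\alpha$-first $b\in W$ with $(x,b)\in R$ and $\alpha(b)>\alpha(y)$.
- $\mathrm{up}_W(x,y)$ is the $\beta$-first $a\in W$ with $(a,y)\in R$ and $\beta(a)>\beta(x)$.

**Definition 3.** A reversed edge $(x,y)$ is *$W$-regular* if $a=\mathrm{up}_W(x,y)$ and $b=\mathrm{right}_W(x,y)$ exist, $\mathrm{right}_W(a,y)=b$, and $y\in\mathrm{Pa}_s(b)$.

Both endpoints of a regular edge can find the same landmark $b$ and copy its parents. The key structural fact is that almost all reversed edges are regular when every vertex is a landmark and few triples are discordant.

**Lemma 2.** *For any two DAGs on a vertex set $V$ of any size, at most $3|V|+12\tau$ reversed edges are not $V$-regular.*

Using fewer landmarks means using fewer patches. We apply Lemma 2 inside a random set of landmarks and scale the count back up. This is the sampling technique of Clarkson and Shor (1989).

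**Lemma 3.** *Let $W$ contain each vertex independently with probability $\lambda\in(0,1]$.*

*(a) The expected number of reversed edges that are not $W$-regular is at most $3p/\lambda+12\lambda\tau$.*

*(b) There are patches, computable from $W$ in polynomial time, that align every $W$-regular edge and have expected total size at most $3\lambda\tau$.*

Every draw of $W$ gives a valid path. Its length can serve as an initial upper bound in the A$^*$ search. It can also replace the exact distance in the radius of a confidence ball without reducing coverage.

## 5. Discussion

Mismatches identify which pairs must be edited, and forbidden triples already carry nearly all of that information. The rest of the distance comes from editing the same pairs repeatedly, and Theorems 3 and 4 give its worst-case order. A lower bound that gains more than a factor of three over triples must therefore count repetitions. The restriction and averaging arguments in Appendix A are one way to do this.

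Several questions remain. First, we have not optimized the constants or tested the sweep numerically. Second, we do not know whether $p\kappa$ in Theorem 3 can be replaced by the total number of edges. Third, our extremal examples have large SHD, so they leave open whether $d=O(\mathrm{SHD})$ always holds.

## References

Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. *Uncertainty in Artificial Intelligence*. arXiv:1302.4938.

Chickering, D. M. (2002). Optimal structure identification with greedy search. *Journal of Machine Learning Research* 3, 507–554.

Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry* 4, 387–421.

Hemmecke, R., Lindner, S. and Studený, M. (2010). Learning restricted Bayesian network structures. arXiv:1011.6664.

Kang, J., Mazumder, A., Lembo, G. C. and Taeb, A. (2026). Interpretable confidence regions for causal discovery. arXiv:2611.17771.

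Restadh, P. (2023). Diameters of the characteristic imset polytopes. arXiv:2302.03647.

Shachter, R. D. (1986). Evaluating influence diagrams. *Operations Research* 34, 871–882.

Taeb, A., Guo, F. R. and Henckel, L. (2025). Model-oriented graph distances via partially ordered sets. arXiv:2511.10625.

Tsamardinos, I., Brown, L. E. and Aliferis, C. F. (2006). The max-min hill-climbing Bayesian network structure learning algorithm. *Machine Learning* 65, 31–78.

Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. *Uncertainty in Artificial Intelligence*.

Wahl, J. and Runge, J. (2025). Separation-based distance measures for causal graphs. arXiv:2402.04952.

## Appendix A. Proofs for Section 3

We use Lemmas 1 and 3. Their proofs in Appendix B do not depend on this appendix. Note that a sufficient set contains a pair of every discordant triple, because such a triple either contains a pair of $\Delta$ or is forbidden.

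### A.1. Locality

*Proof of Theorem 1.* Every path acts on each pair of $\Delta$. By Fact 4, it also acts inside each forbidden triple. This proves necessity.

Conversely, let $F$ be sufficient. Consider $(x,y)\in R$ with $\{x,y\}\notin F$. For each $z\in C(x,y)$, the triple $\{x,y,z\}$ is discordant, so $\{x,z\}\in F$ or $\{y,z\}\in F$. Put
$$Z_x=\{z\in C(x,y):\{x,z\}\in F\},\qquad Z_y=C(x,y)\setminus Z_x.$$
Patch $x$ with $Z_x$ and $y$ with $Z_y$ for the single swap $(x,y)$. This aligns $(x,y)$. After doing so for all such edges, every unaligned reversed edge lies in $F$. By Lemma 1, the resulting path acts only on $F$. ∎

*Proof of Corollary 1.* Let $M$ be a set of pairs that is disjoint from $\Delta$ and does not contain all three pairs of any forbidden triple. Its complement is sufficient, so some path never acts on $M$. Thus $M$ is not a mismatch.

Next, choose a sufficient set $F$ with $|F|\le|\Delta|+m_3$, and a path that acts only on $F$. Every mismatch contains a pair on which this path acts. Hence $F$ meets every mismatch, and $m_{\rm all}\le|\Delta|+m_3$. ∎

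### A.2. Upper bounds

*Proof of Theorem 2.* A step changes one adjacency, and it can change $c(T)$ only for the $p-2$ triples containing that pair. This gives the lower bound.

For each $(x,y)\in R$, patch $x$ with $C(x,y)$ for the single swap $(x,y)$. All reversed edges are then aligned. Lemma 1 and (1) give a path of length at most $|\Delta|+2\tau$. If $\tau<p/5$, then $2\tau\le\sqrt{p\tau}$ and we are done.

Otherwise, take $\lambda=\sqrt{p/(5\tau)}\le1$ and use the patches of Lemma 3 instead. By Lemma 1, the expected length is at most
$$|\Delta|+2\Big(\frac{3p}{\lambda}+12\lambda\tau\Big)+6\lambda\tau=|\Delta|+12\sqrt{5p\tau}\le|\Delta|+27\sqrt{p\tau}.$$
Both paths can be built in polynomial time, and the algorithm returns the shorter one. ∎

*Proof of Theorem 3.* The case $\kappa=0$ is trivial, so let $\kappa\ge1$. We first show that $\tau\le6\kappa|F|$.

Consider a triple with $c_s=1$ and $c_t=0$. Name its vertices so that $x,z\in\mathrm{Pa}_s(y)$.

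- Suppose $\{x,y\}$ or $\{z,y\}$ lies in $F$. That pair determines $y$ as its head in $\mathcal D_s$, and the third vertex is a parent of $y$. There are at most $\kappa|F|$ such triples.
- Otherwise $\{x,z\}\in F$. Since $\Delta\subseteq F$, the vertex $y$ is adjacent to both $x$ and $z$ in $\mathcal D_t$. As $c_t=0$, it lies in $\mathrm{Pa}_t(x)\cup\mathrm{Pa}_t(z)$. There are at most $2\kappa|F|$ such triples.

Exchanging $s$ and $t$ gives $\tau\le6\kappa|F|$.

Theorem 2 now yields $d\le|F|+12\kappa|F|\le13\kappa|F|$. Also $|\Delta|\le\min\{|F|,2p\kappa\}\le\sqrt{2p\kappa|F|}$, so
$$d\le\big(\sqrt2+27\sqrt6\big)\sqrt{p\kappa|F|}\le68\sqrt{p\kappa|F|}.$$
Finally, some sufficient set has size at most $|\Delta|+m_3\le h_3$. ∎

### A.3. Lower bounds

**Lemma 4.** *In Example 1, a path that acts only on $\{u,x\}$ has at least $2n-1$ steps.*

*Proof.* By Fact 4, all graphs on the path have the same restriction to $V\setminus\{x\}$. This restriction has only one representative. Indeed, each $u\to y_{2i}\leftarrow y_{2i-1}$ is a v-structure. The edge $y_{2i}\to y_{2i+1}$ is then forced, since its reversal would create a new v-structure with $u$. Acyclicity orients the remaining edges.

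In any representative of a graph on the path, $x$ is adjacent to every $y_i$. By acyclicity, its parents among them are $y_1,\dots,y_j$ for some $j\in\{0,\dots,2n\}$. Call $j$ the *position* of the DAG. The positions of equivalent DAGs differ by at most one, for the following reasons.

- If $u$ and $x$ are nonadjacent, there are $n-\lfloor j/2\rfloor$ v-structures $u\to y_i\leftarrow x$. The class therefore determines $\lfloor j/2\rfloor$.
- If they are adjacent, let $r$ count the v-structures $u\to x\leftarrow y_i$. When $u\to x$, we have $r=\lceil j/2\rceil$. When $x\to u$, we have $r=0$, and the edge $u\to y_2$ forces $j\le1$. So $j\in\{0,1\}$ if $r=0$, and $j\in\{2r-1,2r\}$ otherwise.

By Fact 3, each step is realized by two DAGs that differ only on $\{u,x\}$, and these have equal positions. A path with $\ell$ steps passes through $\ell+1$ classes while the position goes from $0$ to $2n$. Hence $2n\le\ell+1$. ∎

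To *blow up* a pair of DAGs, replace each vertex by a block of copies. Join the copies within a block by the same complete DAG in both graphs. Replace each original edge by all edges between the two blocks, in the same direction. A *transversal* is a set with one vertex from each block. The restriction to any transversal is a copy of the original pair.

*Proof of Proposition 1.* Consider any path in Example 1, and let $\ell$ of its steps act on pairs other than $\{u,x\}$. Let $n'$ be the number of couples $\{y_{2i-1},y_{2i}\}$ containing no endpoint of such a pair. Then $n'\ge n-2\ell$. Restrict to these couples together with $u$ and $x$. If $n'\ge1$, we obtain Example 1 with parameter $n'$, and a path that acts only on $\{u,x\}$. By Lemma 4, it has at least $2n'-1\ge n'/2$ steps. In all cases the original path has at least $\ell+n'/2\ge n/2$ steps.

For the second claim, blow up each $y_i$ into $2n+1$ copies and leave $u,x$ as single vertices. Move $x$ through the blocks by covered reversals, adding $u\to x$ before each even block and deleting it afterwards. This path has $2n$ steps.

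Now take any path with at most $2n$ steps. For each step on a pair other than $\{u,x\}$, mark one endpoint outside $\{u,x\}$. Each block keeps an unmarked vertex. On an unmarked transversal, the path acts only on $\{u,x\}$, so by Lemma 4 it acts on that pair at least $2n-1$ times. This number is even, because $u$ and $x$ are nonadjacent at both ends. The path therefore consists of exactly $2n$ steps on $\{u,x\}$. ∎

*Proof of Theorem 4.* Let $B(n,k)$ be the blow-up of Example 1 in which every block has size $k$. It has $k(2n+2)$ vertices, and its two skeletons agree.

A triple with two vertices in one block induces a triangle or a single edge, so it is not discordant. The discordant triples are thus the $nk^3$ copies of the triples $\{u,x,y_{2i}\}$. Each contains one of the $k^2$ copies of $\{u,x\}$. By Corollary 1, $h_{\rm all}=h_3\le2k^2$.

A fixed pair lies in a uniformly random transversal with probability at most $k^{-2}$. By Fact 4 and Proposition 1, a shortest path has at least $n/2$ steps inside every transversal. Taking expectations gives
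$$d\ge nk^2/2.$$

For integers $L,k$ with $1\le k\le L/4$, set $n=\lfloor L/(2k)\rfloor-1$. Then $n\ge\max\{1,L/(8k)\}$. The pair $B(n,k)$ has at most $L$ vertices and satisfies
$$\tau\le k^2L,\qquad h_{\rm all}\le2k^2,\qquad d\ge kL/16. \tag{2}$$
Below we add isolated vertices to reach $p$ vertices. This creates no discordant triple and, by Fact 4, does not reduce the distance.

*(a)* If $N\le p$, use $B(n,1)$ with $n=\min\{N,\lfloor p/2\rfloor-1\}\ge N/8$. Then $\tau\le N$ and $d\ge N/16$.

If $N>p$, apply (2) with $L=p$ and $k=\min\{\lfloor\sqrt{N/p}\rfloor,\lfloor p/4\rfloor\}$. Since $N\le p^3$, we have $k\ge\sqrt{N/p}/8$. Hence $\tau\le N$ and $d\ge\sqrt{pN}/128$.

*(b)* Set
$$q=\min\{\lfloor H/2\rfloor,\lfloor p/K\rfloor\},\qquad k=\min\big\{\lfloor\sqrt{H/(2q)}\rfloor,\ \lfloor K/4\rfloor\big\}.$$
Both are at least one, and $q\ge\min\{H,p/K\}/3$. If $q=\lfloor H/2\rfloor$, then $H/(2q)\le3/2$. Otherwise $q\ge p/(2K)$, so $H/(2q)\le HK/p\le K^2$. In both cases $k\ge\sqrt{H/(2q)}/8$.

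Take $q$ disjoint copies of the pair in (2) with $L=K$. They use at most $p$ vertices and have in-degree at most $K$. Every discordant triple lies in one copy, so $h_{\rm all}=h_3\le2qk^2\le H$. Applying Fact 4 to each copy gives
$$d\ \ge\ \frac{qkK}{16}\ \ge\ \frac{K\sqrt{qH/2}}{128}\ \ge\ \frac{\min\{KH,\sqrt{pKH}\}}{128\sqrt6}.$$
Since $128\sqrt6<320$, the claim follows. ∎

## Appendix B. Proofs for Section 4

### B.1. The cost of a sweep

*Proof of Lemma 1.* By induction, the order just before the turn of $x$ has the following form. The vertices $z$ with $\beta(z)\le\beta(x)$ come first, sorted by $\alpha$. The remaining vertices follow, sorted by $\beta$. Hence each swap $(x,y)$ exchanges two consecutive vertices, and the set of vertices preceding both is $Q(x,y)$. Each inversion is swapped exactly once. The sweep starts at $\mathcal D_s$ and ends at $\mathcal D_t$.

Changing whether $z$ belongs to $L_v$ costs one step if $z$ currently precedes $v$, and nothing otherwise. Any swap $(x,y)$ can be performed *plainly*: delete $x\to y$ if $x\in L_y$, exchange the two vertices, and add $y\to x$ if $y\in L_x$. This costs
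$$\mathbf 1\{x\in L_y\}+\mathbf 1\{y\in L_x\} \tag{3}$$
steps. Every intermediate graph respects a linear order and is therefore acyclic.

First suppose that there are no patches and all swaps are plain. The reset of $L_x$ costs one step for each $\{z,x\}\in\Delta$ with $z$ before $x$ in both orders. At a swap $(x,y)$, we have $L_y=\mathrm{Pa}_s(y)$ and $L_x=\mathrm{Pa}_t(x)$. By (3), the swap costs one step for a pair of $\Delta$, two for a reversed edge, and none otherwise. The total is $|\Delta|+2|R|$.

Now add a patch at $v$, and let $z$ belong to its set. If $v$ and $z$ are not swapped during the interval, changing and restoring the entry $z$ costs at most two steps. If they are swapped, then $z$ precedes $v$ at exactly one end of the interval. Changing and restoring the entry then costs one step, and the cost (3) of that swap rises by at most one. The patches thus add at most $2S$ steps, all on the stated pairs.

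Finally, at the swap of an aligned edge, $x\to y$ is present and covered. Reversing it gives the same DAG as the plain swap, and by Fact 2 it does not change the CPDAG. This saves two steps for each of the $|R|-U$ aligned edges. By Fact 3, the remaining additions and deletions form the required path. ∎

### B.2. Counting irregular edges

*Proof of Lemma 2.* We repeatedly use the following restatement of $c_s(T)=c_t(T)$.

> **Transfer rule.** If $T$ is not discordant, then its $\alpha$-last vertex has the other two as parents in $\mathcal D_s$ if and only if its $\beta$-last vertex has the other two as parents in $\mathcal D_t$.

For $(x,y)\in R$, write
$$a=\mathrm{up}_V(x,y),\qquad b=\mathrm{right}_V(x,y),\qquad b'=\mathrm{right}_V(a,y).$$
The maps sending $(x,y)$ to $(a,y)$ and to $(x,b)$ take immediate successors along disjoint ordered lists, so they are injective where defined. Their composition, which sends $(x,y)$ to $(a,b')$, is injective too.

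*Step 1: discarding exceptional edges.* The vertex $a$ fails to exist for at most one edge per vertex $y$. If $a$ exists but $b'$ does not, then $(a,y)$ is the last reversed edge with first entry $a$. By injectivity, this happens for at most $|V|$ edges $(x,y)$.

Call a reversed edge *dirty* if it lies in a discordant triple. There are at most $3\tau$ dirty edges. So for at most $12\tau$ edges $(x,y)$, one of
$$(x,y),\quad(x,b),\quad(a,y),\quad(a,b')$$
exists and is dirty.

Discard all these edges, at most $2|V|+12\tau$ in total, and fix a remaining edge $(x,y)$. The transfer rule applies to every triple containing one of the displayed pairs. By the definitions,
$$\max\{\alpha(x),\alpha(a)\}<\alpha(y)<\alpha(b'),\qquad \beta(y)<\beta(x)<\beta(a),\qquad\beta(b')<\beta(a).$$

*Step 2: both $x$ and $y$ lie in $\mathrm{Pa}_s(b')$.* We have $a,x\in\mathrm{Pa}_s(y)$, so the rule on $\{a,y,x\}$ gives $x\in\mathrm{Pa}_t(a)$. We also have $y,b'\in\mathrm{Pa}_t(a)$. The rule on $\{a,b',x\}$ and on $\{a,b',y\}$ now gives $x,y\in\mathrm{Pa}_s(b')$.

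*Step 3: no $z\in\mathrm{Pa}_s(b')$ satisfies both $\alpha(z)>\alpha(y)$ and $\beta(z)<\beta(a)$.* Suppose that $z$ does. Since $a,z\in\mathrm{Pa}_s(b')$, the rule on $\{a,b',z\}$ gives $z\in\mathrm{Pa}_t(a)$. Since $y,z\in\mathrm{Pa}_t(a)$, the rule on $\{a,y,z\}$ gives $a\in\mathrm{Pa}_s(z)$. Thus $(a,z)\in R$ and $\alpha(y)<\alpha(z)<\alpha(b')$. This contradicts the choice of $b'$.

*Step 4: if $\beta(b')<\beta(x)$, then $(x,y)$ is regular.* By Step 2, the rule on $\{x,y,b'\}$ gives $b'\in\mathrm{Pa}_t(x)$. Hence $(x,b')\in R$, so $b$ exists and $\alpha(y)<\alpha(b)\le\alpha(b')$. Suppose $b\ne b'$. Since $b,b'\in\mathrm{Pa}_t(x)$, the rule on $\{x,b,b'\}$ gives $b\in\mathrm{Pa}_s(b')$. As $\beta(b)<\beta(x)<\beta(a)$, this contradicts Step 3. Therefore $b=b'$, and $y\in\mathrm{Pa}_s(b)$ by Step 2.

*Step 5: at most $|V|$ remaining edges have $\beta(b')>\beta(x)$.* In this case
$$\beta(y)<\beta(x)<\beta(b')<\beta(a).$$
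By Steps 2 and 3, $y$ is the $\alpha$-last element of $\{z\in\mathrm{Pa}_s(b'):\beta(z)<\beta(b')\}$. So $b'$ determines $y$. By the choice of $a$, the vertex $x$ is the $\beta$-last element of $\{z:(z,y)\in R,\ \beta(z)<\beta(b')\}$. So $b'$ also determines $x$.

Adding the counts from Steps 1 and 5 gives $3|V|+12\tau$. ∎

### B.3. Random landmarks

*Proof of Lemma 3.* *(a)* Fix $(x,y)\in R$. Every candidate for $\mathrm{up}_W(x,y)$ comes after both $x$ and $y$ in the order $\beta$. Every candidate for $\mathrm{right}_W(x,y)$ or $\mathrm{right}_W(a,y)$ comes after both in the order $\alpha$. Hence the regularity of $(x,y)$ depends only on $W\setminus\{x,y\}$, and
$$\mathbb P\big(x,y\in W\text{ and }(x,y)\text{ is not $W$-regular}\big)=\lambda^2\,\mathbb P\big((x,y)\text{ is not $W$-regular}\big). \tag{4}$$

For $x,y\in W$, Definition 3 refers only to the DAGs and orders induced on $W$. Apply Lemma 2 to those DAGs. At most $3|W|+12\tau_W$ reversed edges inside $W$ are not $W$-regular, where $\tau_W$ counts the discordant triples contained in $W$. This bound has expectation $3\lambda p+12\lambda^3\tau$. Summing (4) over $R$ and dividing by $\lambda^2$ proves (a).

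*(b)* We use two kinds of patches. Each is applied on the shortest interval containing the stated swaps, and is omitted if there are none.

1. For $(x,b)\in R$ with $b\in W$, patch $x$ with $C(x,b)$ on the swaps $(x,y)\in R$ that have $\mathrm{right}_W(x,y)=b$.
2. For $(a,y)\in R$ with $a\in W$ such that $b=\mathrm{right}_W(a,y)$ exists, patch $y$ with
$$Z(a,y)=\big(\mathrm{Pa}_s(y)\,\triangle\,\mathrm{Pa}_s(b)\big)\cap Q(a,y)$$
on the swaps $(x,y)\in R$ that have $\mathrm{up}_W(x,y)=a$.

Patches of the first kind occur during the turn of $x$. Those swaps are ordered by $\alpha(y)$, and $\alpha(\mathrm{right}_W(x,y))$ is monotone in $\alpha(y)$. Patches of the second kind occur before the turn of $y$. Those swaps are ordered by decreasing $\beta(x)$, and $\beta(\mathrm{up}_W(x,y))$ is monotone in $\beta(x)$. The intervals at each vertex are therefore disjoint.

Let $(x,y)$ be $W$-regular, with $a,b$ as in Definition 3. At its swap, $L_x$ agrees with $\mathrm{Pa}_s(b)$ on $Q(x,b)$, and $L_y$ agrees with $\mathrm{Pa}_s(b)$ on $Q(a,y)$. Both sets contain $Q(x,y)$, so the two lists agree there. Moreover,
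$$y\in Q(x,b)\cap\mathrm{Pa}_s(b),\qquad x\in Q(a,y)\cap\mathrm{Pa}_s(b).$$
Hence $y\in L_x$ and $x\in L_y$, and the edge is aligned.

It remains to bound the sizes. By (1), the patches of the first kind have expected total size at most $\lambda\tau$. For the second kind, $Q(a,y)\subseteq Q(a,b)$, so comparing both parent sets with $\mathrm{Pa}_t(a)$ gives
$$|Z(a,y)|\le|C(a,y)|+|C(a,b)|.$$
The terms $|C(a,y)|$ contribute at most $\lambda\tau$ in expectation.

For the other terms, fix $(a,b)\in R$. List the vertices $y$ with $(a,y)\in R$ and $\alpha(y)<\alpha(b)$ in decreasing order of $\alpha$. For the $j$th of them,
$$\mathbb P\big(a\in W,\ \mathrm{right}_W(a,y)=b\big)=\lambda^2(1-\lambda)^{j-1}.$$
These probabilities sum to at most $\lambda$. By (1), the terms $|C(a,b)|$ also contribute at most $\lambda\tau$. The expected total size is therefore at most $3\lambda\tau$. ∎
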